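# Almost-Linear-Time Likelihood Approximation for Context-Dependent Sequence Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that one sequence of length $n$ evolves into another in time $T$ when substitution rates depend on sequence context. Existing approximation guarantees are exponential in the number $r$ of observed mutations, or in the size of their largest cluster, and assume $r=O(\sqrt n)$ and $T=O(r/n)$. For contexts made of nearby sites we remove the exponential factor and both assumptions. For bounded $T$ and every pair of sequences, a deterministic algorithm attains relative error $\epsilon$ in time $n\exp(O(\sqrt{\log(n/\epsilon)}))$. The time remains polynomial for $T=O(\log n)$, and for all $T$ if the model is reversible. Under the Exponential Time Hypothesis, the square root cannot be replaced by a smaller power. For long-range contexts, we reduce the number of importance samples from exponential to linear in $r$.

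## 1. Introduction

### 1.1 Problem

Let $\mathbf x=(x_1,\dots,x_n)$ be a sequence over an alphabet of size $a$. In a *dependent site model* (DSM), site $i$ changes to $b\ne x_i$ at rate

$$\tilde\gamma_i(b;\tilde x_i)=\gamma_i(b;x_i)\,\phi_i(b;\tilde x_i),\tag{1}$$

where $\tilde x_i$ is the restriction of $\mathbf x$ to a *context* $\mathcal C_i\ni i$ of at most $k+1$ sites. Setting $\phi_i\equiv1$ gives an *independent site model* (ISM). Writing $\tilde{\mathbf Q}$ for the generator of the DSM, we want to approximate the marginal sequence likelihood

$$p_T(\mathbf y\mid\mathbf x)=(e^{T\tilde{\mathbf Q}})_{\mathbf x,\mathbf y}$$

with relative error $\epsilon$. This quantity underlies inference in models of CpG effects [9, 13] and of protein structure [17].

Mathews and Schmidler [14] analyzed importance sampling with the ISM as proposal. Let $r$ be the Hamming distance between $\mathbf x$ and $\mathbf y$, and let $\phi_\star$ be the ratio of the largest multiplier to the smallest. Their main theorem bounds the relative variance of one sample by

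$$\phi_\star^{2r}\exp\{C(rT+(n-r)T^2)\}-1.\tag{2}$$

Hence $O(\phi_\star^{2r}\epsilon^{-2})$ samples suffice under the assumption

$$T=O(r/n),\qquad r=O(\sqrt n).\tag{3}$$

The strongest later result we know is their sequential Monte Carlo algorithm [15]. It also assumes (3). Up to polynomial factors it takes time $e^{O(r_\star)}$, where $r_\star$ is the size of the largest island of mutated sites linked by overlapping contexts. A single run of adjacent mutations has $r_\star=r$. Moreover, (3) excludes sequences that differ at a fixed fraction of their sites.

We show that neither limitation is needed when contexts consist of nearby sites. Our algorithm is deterministic, its running time bound does not involve $r$ or $r_\star$, and the interaction may have any fixed strength. For general contexts we improve the sample size given by (2) and the running time of [15].

The main difficulty is that the likelihood can be exponentially small in $n$. An approximation must therefore be accurate under the process *conditioned on its endpoints*. We bound the moment generating function (MGF) of the number of jumps in any set of sites under this conditioned DSM, uniformly in $n$, $\mathbf x$ and $\mathbf y$. The corresponding bound in [14] is for the ISM.

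Several ideas come from earlier work. We use uniformization [8]. Lunter and Hein [13] approximated dinucleotide likelihoods by discarding long clusters of overlapping substitutions. The device of cutting a chain where few interaction terms cross is due to Arad, Kitaev, Landau and Vazirani [2]. Kuwahara, Alhambra and Anshu [11] used it to approximate one-dimensional quantum Gibbs operators at inverse temperature $\beta$ in time $n\exp\tilde O(\beta+\sqrt{\beta\log(n/\epsilon)})$. Their guarantee is in Schatten norms for Hermitian Hamiltonians, and does not control the relative error of a small entry. Our importance sampler is a product-form estimator in the sense of [1, 10], and our contribution there is the variance bound.

Section 2 fixes notation, Section 3 states the results, and Section 4 proves them. Section 5 discusses what remains open. Two elementary estimates are proved in Appendix A.

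## 2. Background and Notation

### 2.1 Notation

Throughout, $a\ge2$, $k\ge1$, $T>0$, $\epsilon\in(0,1)$, and

$$0<\gamma_{\min}\le\gamma_i\le\gamma_{\max},\qquad \theta^{-1}\le\phi_i\le\theta.$$

Each site belongs to at most $\Delta$ contexts. (The analysis in [14] uses this property with $\Delta=k+1$.) Unless stated otherwise, constants depend only on $a,k,\Delta,\gamma_{\min},\gamma_{\max},\theta$, and $C$ may change from line to line.

All DSM rates lie between $g=\gamma_{\min}/\theta$ and $G=\theta\gamma_{\max}$. A dot in place of $b$ denotes a sum over $b\ne x_i$. We put $\Gamma=(a-1)\gamma_{\max}$.

The model has *neighbor contexts* if every $\mathcal C_i$ lies within $k+1$ consecutive sites. An example is the CpG model, in which $\phi_i=\lambda^{\mathbb 1_{\rm CG}(x_{i-1},x_i)+\mathbb 1_{\rm CG}(x_i,x_{i+1})}$.

Let $\mathcal S=\{i:x_i\ne y_i\}$, so $r=|\mathcal S|$. The *interaction graph* joins two sites if some context contains both. The components of its restriction to $\mathcal S$ are the *islands*, and $r_\star$ is the size of the largest.

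### 2.2 Importance Sampling

A path $\mathcal P=(\mathcal P_1,\dots,\mathcal P_n)$ records the history of each site on $[0,T]$. Let $m_i$ be the number of jumps at site $i$, and put $m_U=\sum_{i\in U}m_i$. Let $\pi$ and $\mu=\prod_i\mu_i$ be the path laws of the DSM and the ISM, conditioned on the endpoints $\mathbf x,\mathbf y$.

The ISM likelihood $p^0$ is a product over sites, and each $\mu_i$ can be sampled exactly [6]. The ratio of the unconditioned path densities is $w=\prod_iw_i$, where

$$w_i(\mathcal P)=\prod_{t:\ \text{site } i\text{ jumps}}\phi_i\big(x_i(t);\tilde x_i(t-)\big)\cdot\exp\Big\{-\int_0^T\big[\tilde\gamma_i(\cdot;\tilde x_i(t))-\gamma_i(\cdot;x_i(t))\big]dt\Big\}.$$

With $Z=\mathbb E_\mu w$, we have $p_T(\mathbf y\mid\mathbf x)=p^0Z$ and $d\pi=w\,d\mu/Z$. The factor $w_i$ depends only on the paths in $\mathcal C_i$.

Draw $N$ independent paths from $\mu$. For $J\in\{1,\dots,N\}^n$, let $\mathcal P^J$ take its history at site $i$ from draw number $J_i$. The *product-form estimator* is

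$$\hat p_N=p^0N^{-n}\sum_Jw(\mathcal P^J).\tag{4}$$

The estimator of [14] uses the same draws, but averages only over the $N$ constant vectors $J$.

## 3. Main Results

Put $L=\log(8n/\epsilon)$ and $\tau=\lceil T\rceil$.

**Theorem 1.** *For models with neighbor contexts, there is a deterministic algorithm that, for all $\mathbf x,\mathbf y,T$, approximates $p_T(\mathbf y\mid\mathbf x)$ with relative error at most $\epsilon$ in time*

$$n\exp\Big\{C\Big(\tau\log\big(2+L/\tau\big)+\sqrt{L\log(2+\tau)}\Big)\Big\}.\tag{5}$$

Time is counted in arithmetic operations. The same bound holds for bit operations, up to a polynomial in the bit lengths of $T$ and of a single rate. Three cases of (5) are:

| Divergence time | Running time, for any $r\le n$ |
|---|---|
| $T=O(1)$ | $n\exp(O(\sqrt L))$ |
| $T=o(\log n)$ | $n\,(n/\epsilon)^{o(1)}$ |
| $T=O(\log n)$ | $(n/\epsilon)^{O(1)}$ |

The first row contains the whole regime (3). The last contains the range $T=O((r/n)\log n)$ that appears in the posterior bounds of [16]. For reversible models, no condition on $T$ is needed.

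**Corollary 1.** *For reversible models with neighbor contexts, relative error $\epsilon$ can be attained deterministically in time $(n/\epsilon)^{O(1)}$, uniformly in $\mathbf x$, $\mathbf y$ and $T$. This includes the CpG model with reversible ISM rates.*

The next result allows long-range contexts, and so applies in the full setting of (2).

**Theorem 2.** *Let the contexts be arbitrary.*

*(a) The estimator (4) is unbiased, and*

$$\frac{\operatorname{Var}\hat p_N}{p_T(\mathbf y\mid\mathbf x)^2}\le\exp\Big\{\frac{Ce^{CT}\big(r+(n-r)T^2\big)}{N}\Big\}-1.$$

*(b) Suppose that $r\ge1$ and $nT^2=O(1)$, as under (3). Suppose each island is given with a tree decomposition whose bags have at most $t_\star\le r_\star$ sites. Then relative error $\epsilon$ can be attained with probability at least $3/4$ in expected time*

$$n^{O(1)}(Cr_\star/t_\star)^{t_\star}\epsilon^{-2}.$$

*The constants in (b) may also depend on the bound for $nT^2$.*

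Under (3), part (a) and Chebyshev's inequality lower the sample size from $O(\phi_\star^{2r}\epsilon^{-2})$ to $O(r\epsilon^{-2})$. This counts samples only, since the sum in (4) may be expensive. Part (b) accounts for all computation. Its bound is at most $n^{O(1)}e^{O(r_\star)}\epsilon^{-2}$, which is the form obtained in [15], and it is polynomial for islands of any size that have bounded treewidth.

Finally, the dependence on $\epsilon$ in Theorem 1 is close to optimal. We use the Exponential Time Hypothesis (ETH) in the equivalent form established in [7]: satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$.

**Theorem 3.** *Assume ETH. There is a fixed alphabet for which no deterministic algorithm attains relative error $\epsilon$ in time*

$$n^{O(1)}\exp\big\{o\big(\sqrt L/(\log L)^{3/2}\big)\big\}$$

*on all models with contexts $\{i-1,i,i+1\}$, $T=1$, $\gamma_i\equiv1$, and multipliers in $[1,3]$ given as rationals with $O(\log n)$ bits.*

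Theorem 1 solves these instances in time $n\exp(O(\sqrt L))$.

## 4. Proofs of Main Results

### 4.1 Approach

Section 4.2 proves the MGF bound on which Theorems 1 and 2 rest.

For Theorem 1, we split every rate into a context-free part and a remainder, and divide time into slices of length at most one. Within a slice, the remainder events link sites into intervals whose lengths have exponential tails. The order of events in different intervals is irrelevant, so the event times can be integrated out exactly. This leaves a sum of nonnegative weights over combinatorial objects. We discard a small fraction of that sum and compute the rest by a left-to-right recursion, which stops only at positions crossed by few events.

For Theorem 2, the MGF bound controls the $\chi^2$-divergence of every marginal of $\pi$, and these divergences determine the variance of (4). Theorem 3 follows by extrapolating to a model in which some rates vanish.

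### 4.2 Jump Counts Under the Dependent Site Model

Call $\mathcal P_i$ *minimal* if $m_i=\mathbb 1\{i\in\mathcal S\}$. Define

$$M_i(z)=\frac{\mathbb E_{\mu_i}z^{m_i}}{\mu_i(\text{minimal})},\qquad \partial U=\{i\notin U:\mathcal C_i\cap U\ne\emptyset\}.$$

Note that $|U\cup\partial U|\le\Delta|U|$. The next two lemmas are proved in Appendix A.

**Lemma 1.** *For $z\ge1$, we have $M_i(z)\le M(z):=(\Gamma/\gamma_{\min})\,z\,e^{2\Gamma zT}$. If $i\notin\mathcal S$, then also $M_i(z)\le1+(\Gamma zT)^2e^{2\Gamma zT}$.*

**Lemma 2.** *Let $K=\theta e^{2\theta\Gamma\Delta T}$. If $\mathcal P$ and $\mathcal P'$ agree outside $U$, and $\mathcal P'$ is minimal on $U$, then*

$$w(\mathcal P)\le K^{|U|}\,\theta^{\,m_U(\mathcal P)+2m_{\partial U}(\mathcal P)}\,w(\mathcal P').$$

**Lemma 3.** *Fix minimal paths $\mathcal P'_A$ on a possibly empty set $A$ of sites. Let $\nu$ be $\pi$ conditioned on these paths, so that its density with respect to $\mu_{A^c}$ is proportional to $w(\mathcal P'_A,\cdot)$. For every set $U$ and every $z\ge1$,*

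$$\mathbb E_\nu z^{m_U}\le\big(Cz\,e^{CzT}\big)^{|U|}.$$

*Proof.* Define

$$\Psi(z)=\max_{U\ne\emptyset}|U|^{-1}\log\mathbb E_\nu z^{m_U}.$$

This is nonnegative. It is finite by Lemma 1, because $w\le e^{n\theta\Gamma T}\prod_i\theta^{m_i}$.

Let $V=U\setminus A$, and fix the paths outside $V$. Integrating Lemma 2 over the minimal paths on $V$ gives

$$\frac{w}{\int w\,d\mu_V}\le\frac{K^{|V|}\theta^{m_V+2m_{\partial V}}}{\prod_{i\in V}\mu_i(\text{minimal})}.$$

The left side is the conditional density of $\mathcal P_V$ under $\nu$. Hence

$$\mathbb E_\nu[z^{m_V}\mid\mathcal P_{V^c}]\le\big(KM(\theta z)\big)^{|V|}\theta^{2m_{\partial V}}.$$

Each site of $U\cap A$ contributes a factor of at most $z\le KM(\theta z)$. Taking expectations and using $|\partial V|\le\Delta|U|$, we obtain

$$\Psi(z)\le\log\big(KM(\theta z)\big)+\Delta\Psi(\theta^2).\tag{6}$$

Put $z_1=\theta^{4\Delta}$. Jensen's inequality gives $2\Delta\Psi(\theta^2)\le\Psi(z_1)$. Combining this with (6) at $z=z_1$ yields

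$$\Delta\Psi(\theta^2)\le\log\big(KM(\theta z_1)\big).$$

Substituting back into (6) proves the lemma. ∎

### 4.3 Proof of Theorem 1

**Letters.** Let $s=2^h$ be a power of two, to be fixed in (8). Split the sequence into *cells* of $k$ consecutive sites, the last possibly shorter. Let $n'$ be the least multiple of $s$ with $n'\ge n/k$. Append empty cells, each with a single state, so that the cells are numbered $1,\dots,n'+1$.

For $j\le n'$, *bond* $j$ joins cells $j$ and $j+1$. Every context lies within two adjacent cells, so we can assign each site $i$ to a bond $j(i)$ whose cells contain $\mathcal C_i$. A bond receives at most $2k$ sites.

Put $\Lambda=2kaG$. A *letter* with *index* $j$ is a transition $u\to v$ of one of the following kinds.

1. The states $u,v$ of cell $j$ differ at exactly one site. The weight is $g$.
2. The states $u,v$ of the pair of cells $(j,j+1)$ differ at exactly one site $i$, and $j(i)=j$. The weight is $\tilde\gamma_i(v_i;u)-g$.
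3. The states $u=v$ of this pair are equal. The weight is $\Lambda-\sum_{i:j(i)=j}\tilde\gamma_i(\cdot;u)$.

All weights are nonnegative. Letters of the first kind are *cell letters*, and the others are *letters of bond $j$*. Those of the third kind are *idle*.

Let each letter fire at a rate equal to its weight whenever the current sequence shows $u$. The resulting process on sequences is the DSM, and the total firing rate is $n'\Lambda$ in every state. A feasible list of letters with specified times therefore has density

$$e^{-n'\Lambda T}\prod(\text{weights of its letters}).\tag{7}$$

This product form gives the law of the letters conditionally on the path. Each jump is a cell letter with probability at least $g/G$, and is otherwise a letter of the bond assigned to its site. The idle letters of each bond form a Poisson process of intensity at most $\Lambda$. All these choices and processes are conditionally independent.

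**Bricks.** Divide $[0,T]$ into $\tau$ *slices* of length $\delta=T/\tau\le1$. A bond is *used* in a slice if one of its letters fires there. The *bricks* of the slice are the maximal intervals of cells joined by used bonds.

**Lemma 4.** *Condition on arbitrary sequences at the two ends of one slice. Let $X_I$ be the number of letters in the slice with index in an interval $I$. Let $Y_c$ be the number of letters of index at most $c$ in the brick containing cell $c$. There are constants $C_1,C_2\ge1$ and $\rho>0$ such that*

$$\mathbb Ez^{X_I}\le e^{C_1z|I|}\quad(z\ge1),\qquad\qquad\mathbb Ee^{\rho Y_c}\le C_2.$$

*Proof.* The non-idle letters counted by $X_I$ are jumps in a fixed set of at most $2k|I|$ sites. Given the path, the idle letters contribute a factor of at most $e^{\Lambda|I|(z-1)}$ to the MGF. Lemma 3, with $A=\emptyset$ and time $\delta\le1$, now gives the first bound.

For the second bound, take an interval $I$ of bonds, and let $U$ be the set of sites assigned to them. By Lemma 3 and Markov's inequality, there is a constant $C_3$ such that

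$$\mathbb P(m_U>C_3|I|)\le e^{-|I|}.$$

If $m_U\le C_3|I|$, at least half the bonds of $I$ have at most $2C_3$ jumps at their assigned sites. Given the path, these bonds are unused independently, each with probability at least $e^{-\Lambda}(g/G)^{2C_3}$. So for some constant $\xi>0$,

$$\mathbb P(\text{all bonds of }I\text{ are used})\le2e^{-\xi|I|}.$$

If the brick containing $c$ begins at cell $c-\ell+1$, then $\ell-1$ specified consecutive bonds are used, and $Y_c\le X_{[c-\ell+1,c]}$. For $\rho\le1/2$, the Cauchy–Schwarz and Jensen inequalities and the first bound at $z=e$ give

$$\mathbb Ee^{\rho Y_c}\le\sum_{\ell\ge1}\big(2e^{-\xi(\ell-1)}\big)^{1/2}\exp(\rho\,eC_1\ell).$$

The series converges when $\rho$ is a sufficiently small constant. ∎

These constants do not depend on $s$. Put

$$C_0=e^2C_1,\qquad B_0=\frac{\sqrt{L\log(2+\tau)}}{\log(2+L)},$$

and choose

$$\begin{gathered}B=\lceil C_0\tau+B_0\rceil,\qquad\beta=1+\log\frac B{C_0\tau},\\ s=\min\Big\{2^h:\ h\ge0,\ 2^h\ge\frac L{B\beta}\Big\},\qquad D=\Big\lceil\frac{L+\log s+\tau\log C_2}\rho\Big\rceil.\end{gathered}\tag{8}$$

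Then $\beta\ge1$, $\tau\le B$, $s\le2L$, $Bs\le B+2L$, and $D=O(L+B)$.

**Diagrams.** For $0\le c\le n'+1$, a *$c$-diagram* specifies, in every slice, a partition of cells $1,\dots,c$ into intervals, again called bricks, and a word for each brick. The word consists of cell letters of the brick and letters of its interior bonds, and every interior bond must occur. The word of the last brick may also contain letters of bond $c$, in which case it is *open*. All other words are *closed*.

A $c$-diagram is *valid* if, for each cell $j\le c$, the letters acting on that cell, read slice by slice, form a walk from its state in $\mathbf x$ to its state in $\mathbf y$. Its *weight* is the product of its letter weights, times $\delta^m/m!$ for each closed word of length $m$.

A *diagram* is an $(n'+1)$-diagram, and all its words are closed. A realization of the process gives a diagram by listing the letters of each brick in time order. Different bricks of a slice act on disjoint cells, so feasibility does not depend on how their words interleave. Integrating (7) over the event times thus gives one simplex volume $\delta^m/m!$ per word. Consequently,

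$$p_T(\mathbf y\mid\mathbf x)=e^{-n'\Lambda T}\sum_{\text{valid diagrams}}\text{weight}.\tag{9}$$

Under the endpoint-conditioned process, valid diagrams have probabilities proportional to their weights.

Deleting cells and letters of index greater than $c$ restricts a diagram to a $c$-diagram. Its *interface* at $c$ is $\omega=(\omega_1,\dots,\omega_\tau)$, defined as follows. If slice $\sigma$ has no open word, then $\omega_\sigma$ is empty. Otherwise $\omega_\sigma$ is the open word, with every letter except those of bond $c$ replaced by a blank.

**Selecting the cuts.** The *load* of a set of indices is the number of letters with those indices, over all slices. Partition $\{1,\dots,n'\}$ into *blocks* of $s$ consecutive indices. There are at most $n$ blocks.

In each block, keep the half with smaller load, breaking ties to the left, and repeat until one index $c$ remains. Call this index *selected*. If the block has load at most $Bs$, then $c$ has load at most $B$.

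A diagram is *good* if every block has load at most $Bs$, and the interface at every selected index has at most $D$ blanks.

**Lemma 5.** *Good diagrams carry at least a fraction $1-\epsilon/4$ of the sum in (9).*

*Proof.* Given the sequences at all slice boundaries, the slices are independent, and Lemma 4 applies to each. Thus the load $X$ of a block satisfies $\mathbb Ez^X\le e^{C_1zs\tau}$. Taking $z=B/(C_1\tau)=e^{\beta+1}$ gives

$$\mathbb P(X>Bs)\le e^{-Bs\beta}\le e^{-L}.$$

The number of blanks at a fixed index $c$ is at most the sum of $Y_c$ over the slices. It therefore exceeds $D$ with probability at most $C_2^\tau e^{-\rho D}\le e^{-L}/s$.

A union bound over at most $n$ blocks and all $n'\le ns$ indices bounds the probability of a diagram that is not good by $2ne^{-L}=\epsilon/4$. ∎

**Lemma 6.** *The total weight of good valid diagrams can be computed exactly using*

$$n\exp\big\{O\big(B\log(2+L/B)+s+\log^2(B+L)\big)\big\}\tag{10}$$

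*arithmetic operations on nonnegative numbers.*

*Proof.* We write this total as a product of matrices.

*Step 1: states.* An index $c$ of a block determines a partition of the block into $h+1$ intervals: the singleton $\{c\}$, and the $h$ halves discarded on the way to it. A *certificate* $\chi$ consists of $c$ and a proposed load for each of these intervals. The proposed loads determine the load of the block and every comparison in the halving procedure. We retain only certificates whose total is at most $Bs$ and whose comparisons lead to $c$. There are at most $s(Bs+1)^{h+1}$ of them.

A *state* of the block is a pair $(\chi,\omega)$, where $\omega$ is an interface at $c$ with at most $B$ letters and at most $D$ blanks. To count interfaces, write $\omega_1,\dots,\omega_\tau$ in a row, each followed by a separator, and pad with blanks to length $D+2B$. At most $2B$ positions are not blank, and each has $O(1)$ possible values. The number of interfaces is therefore at most

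$$\Big(\frac{C(D+2B)}{2B}\Big)^{2B}=\exp\{O(B\log(2+L/B))\}.$$

We add one state at $c=0$ and one at $c=n'+1$, each with an empty interface and no prescribed loads.

*Step 2: gluing.* Let $c<c'$, and let $\omega$ be an interface at $c$. A *strip* is defined like a $c'$-diagram on the cells $c+1,\dots,c'$, with one change. In slice $\sigma$, the word of the first brick also contains the symbols of $\omega_\sigma$, in order, interleaved with its own letters.

Validity is required on cells $c+1,\dots,c'$, with inherited letters of bond $c$ acting on cell $c+1$. The weight of the strip is the product of the weights of its own letters, times $\delta^m/m!$ for each closed word. Here $m$ includes the inherited symbols. The interface at $c'$ is defined as before, with all inherited symbols becoming blanks.

Valid $c'$-diagrams with interface $\omega$ at $c$ correspond bijectively to pairs consisting of a valid $c$-diagram with interface $\omega$ and a valid strip. In one direction, restrict the diagram to obtain the $c$-diagram. To obtain the strip, keep the bricks meeting cells $c+1,\dots,c'$, and blank their letters of index at most $c$ other than those of bond $c$. In the other direction, substitute each open word of the $c$-diagram, in order, into the inherited positions of the strip.

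Weights multiply under this bijection. Each letter weight occurs once, and the factor $\delta^m/m!$ of a brick is included once, when that brick closes.

Now let $(\chi,\omega)$ and $(\chi',\omega')$ be states of consecutive blocks, with indices $c<c'$. The two added states are treated as belonging to an initial and a final block. Define $W(\chi,\omega;\chi',\omega')$ to be the total weight of valid strips from $\omega$ to $\omega'$ that have the prescribed load on every interval of $\chi$ or $\chi'$ contained in $(c,c']$.

Every interval of a certificate lies in exactly one strip. So a sequence of states with such strips between them glues to a good valid diagram having exactly those certificates. Conversely, every good valid diagram determines one such sequence. The product of the matrices $W$ is therefore the required total.

*Step 3: matrix entries.* A strip has at most $2s$ cells and at most $2Bs$ letters of its own. Read it slice by slice, within a slice brick by brick, and within a brick symbol by symbol. Retain the following information:

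- the current slice, the endpoints of the current brick, and the number of symbols read in it;
- the positions reached in $\omega$ and $\omega'$;
- the current states of cells $c+1,\dots,c'$, initially given by $\mathbf x$;
- which interior bonds of the current brick have occurred;
- the loads so far of the at most $2h+2$ relevant intervals.

A move starts the next brick by choosing its right endpoint, reads one symbol, or finishes a brick. A letter must agree with the current states of the strip's cells on which it acts, and it updates those states. An own letter contributes its weight and must not make a load exceed its prescribed value. Inherited symbols are read in order in the first brick, which must exhaust $\omega_\sigma$.

If $\omega'_\sigma$ is empty, letters of bond $c'$ are forbidden in slice $\sigma$. Otherwise the word of the last brick must match $\omega'_\sigma$ symbol by symbol, where a blank matches anything except a letter of bond $c'$. On finishing a brick, we check that all its interior bonds occurred, and multiply by $\delta^m/m!$ if it is closed. At the end, we check that the cells agree with $\mathbf y$ and that all loads are as prescribed.

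The strips counted by the entry are thus in weight-preserving bijection with the accepting paths of an acyclic graph. Its vertices are the possible values of the retained information, and their number is at most

$$(B+L)^{O(1)}\,a^{2ks}\,4^s\,(Bs+1)^{2h+2}=\exp\{O(s+\log^2(B+L))\}.$$

Each vertex has $O(s)$ outgoing edges, so one pass through the graph computes the entry. Computing all entries and performing at most $n+1$ vector–matrix multiplications gives (10). ∎

*Proof of Theorem 1.* Output $e^{-n'\Lambda T}$ times the total in Lemma 6. By (9) and Lemma 5, this lies between $(1-\epsilon/4)\,p_T(\mathbf y\mid\mathbf x)$ and $p_T(\mathbf y\mid\mathbf x)$.

It remains to bound the three terms in (10). First, $\tau\le B\le(C_0+1)\tau+B_0$ gives

$$B\log(2+L/B)\le(C_0+1)\,\tau\log(2+L/\tau)+\sqrt{L\log(2+\tau)}.$$

Second, $B\ge\max\{e^2,\sqrt L/\log(2+L)\}$ and $B=C_0\tau e^{\beta-1}$. Hence

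$$\log(2+L)=O(\log B)=O(\beta\log(2+\tau)),$$

and so

$$s\le1+\frac{2L}{B_0\beta}=O\big(\sqrt{L\log(2+\tau)}\big).$$

Third, $\log^2(B+L)=O(B+\sqrt L)$. Together these prove (5).

For the bit complexity, let $\Omega$ be the number of operations. Once the letter weights have been formed exactly, the recursion involves no subtraction, and each term of the sum passes through $O(\Omega)$ roundings. Floating-point arithmetic with $O(\log(\Omega/\epsilon))$ significant bits therefore adds relative error at most $\epsilon/4$, including the evaluation of $e^{-n'\Lambda T}$. The cost of this precision is absorbed in (5). ∎

### 4.4 Proof of Theorem 2

For a set $A$ of sites, let $f_A(\mathcal P_A)=\int w\,d\mu_{A^c}$. Then $f_A/Z$ is the density of the marginal of $\pi$ on $A$ with respect to $\mu_A$.

**Lemma 7.** *For every $A$,*

$$\mathbb E_\mu f_A^2\le Z^2\prod_{i\in A}(1+\kappa_i),$$

*where $\kappa_i=Ce^{CT}$ for $i\in\mathcal S$, and $\kappa_i=CT^2e^{CT}$ otherwise.*

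*Proof.* Fix $\mathcal P_A$, and let $U=\{i\in A:m_i\ge1\}$. Every minimal $\mathcal P'_A$ agrees with $\mathcal P_A$ on $A\setminus U$, where both are constant. Integrate Lemma 2 over the paths outside $A$. With $\nu$ as in Lemma 3, this gives

$$f_A(\mathcal P_A)\le K^{|U|}\theta^{m_U}f_A(\mathcal P'_A)\,\mathbb E_\nu\theta^{2m_{\partial U}}\le K_1^{|U|}\theta^{m_U}f_A(\mathcal P'_A),$$

where $K_1=Ce^{CT}$ and $m_U$ refers to $\mathcal P_A$.

Next integrate over minimal $\mathcal P'_A$. Since $\int f_A\,d\mu_A=Z$,

$$\frac{f_A(\mathcal P_A)}Z\le\prod_{i\in A}\frac{K_1^{\mathbb 1\{m_i\ge1\}}\theta^{m_i}}{\mu_i(\text{minimal})}.$$

The factors on the right are independent under $\mu$. The second moment of factor $i$ is

$$\begin{cases}M_i(1)\,K_1^2M_i(\theta^2),&i\in\mathcal S,\\[2pt] M_i(1)\big[1+K_1^2(M_i(\theta^2)-1)\big],&i\notin\mathcal S.\end{cases}$$

Lemma 1 bounds each by $1+\kappa_i$. ∎

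*Proof of Theorem 2.* Suppose each site $i$ has a pool of draws from $\mu_i$, with all draws independent. Let a random vector $J$, independent of the pools, choose one draw per site. Then $\hat p=p^0\,\mathbb E_J\,w(\mathcal P^J)$ is unbiased.

Let $J'$ be an independent copy of $J$, and put $A=\{i:J_i=J'_i\}$. Given $J$ and $J'$, the paths $\mathcal P^J$ and $\mathcal P^{J'}$ coincide on $A$ and are independent elsewhere. Lemma 7 therefore gives

$$\frac{\mathbb E\hat p^2}{(p^0Z)^2}=\mathbb E_{J,J'}\frac{\mathbb E_\mu f_A^2}{Z^2}\le\mathbb E_{J,J'}\prod_{i\in A}(1+\kappa_i).\tag{11}$$

For the estimator (4), the sites belong to $A$ independently, each with probability $1/N$. The right side of (11) is then

$$\prod_i(1+\kappa_i/N)\le\exp\Big(\sum_i\kappa_i/N\Big),$$

which proves (a).

For (b), the assumption gives $\sum_{i\notin\mathcal S}\kappa_i=O(1)$, and $\kappa_i\le\kappa=O(1)$ for $i\in\mathcal S$. Set

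$$N=\lceil r_\star/t_\star\rceil,\qquad R=\lceil re^{\kappa t_\star}\rceil.$$

Give each site outside $\mathcal S$ a single draw. Give each island $R$ batches, each containing $N$ draws for every site of the island. Let $J$ choose a batch uniformly for each island, and then a draw uniformly within that batch for each site. There are at most $r$ islands, so (11) is at most

$$\prod_{i\notin\mathcal S}(1+\kappa_i)\ \prod_{\text{islands }\mathcal I}\Big(1+\frac{e^{\kappa|\mathcal I|/N}}R\Big)=O(1).$$

By Chebyshev's inequality, the average of $O(\epsilon^{-2})$ independent copies of $\hat p$ has the required accuracy.

Each context meets at most one island, so $\mathbb E_Jw(\mathcal P^J)$ factors over the islands. The mutated sites in a context form a clique, and hence lie in one bag of the tree decomposition. Variable elimination [12] therefore evaluates the average over one batch in $n^{O(1)}N^{t_\star}$ operations. Drawing a site path or evaluating a factor $w_i$ has bounded expected cost, since $T$ is bounded. Finally,

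$$RN^{t_\star}\le2r\,(2e^\kappa r_\star/t_\star)^{t_\star},$$

which proves (b). ∎

### 4.5 Proof of Theorem 3

**A machine.** Encode a 3-CNF formula with $N$ clauses on $n=\Theta(N\log N)$ tape squares, using variable names of equal length. A fixed nondeterministic one-tape machine with several tracks can test satisfiability within these squares in $O(n^2)$ steps.

It first guesses a value at every occurrence of a variable and checks the clauses. Then, for each occurrence, it carries the name and guessed value along a spare track and compares them with all other occurrences. This takes $O(n\log N)$ steps per occurrence. On acceptance, it erases the tape and returns to the first square. We may assume that the head moves at every step.

**Simulation by substitutions.** The alphabet contains plain tape symbols and three kinds of marked symbols: heads, senders and receivers. A marked symbol carries a machine state and a tape symbol, and a sender also carries a direction. Let $H(b;\tilde x_i)\in\{0,1\}$ be the indicator of the following substitutions.

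1. A head becomes a sender carrying the new state, written symbol and direction of an allowed machine transition.
2. A plain symbol to which an adjacent sender points becomes a receiver. It keeps its tape symbol and copies the sender's state.
3. A sender pointing to a receiver becomes its plain tape symbol.
4. A receiver with no adjacent sender becomes a head with the same state and tape symbol.

Starting from a machine configuration, these substitutions can occur only in the order 1, 2, 3, 4, and together they perform one machine step. Let $\mathbf x$ be the initial configuration and $\mathbf y$ the accepting one. Then $\mathbf y$ is reachable from $\mathbf x$ exactly when the formula is satisfiable. In that case it is reachable in at most $m=C_4n^2$ substitutions, for an integer constant $C_4$.

Let $\mathbf Q_\alpha$ be the generator with rates $\alpha+H$, and put $F(\alpha)=(e^{\mathbf Q_\alpha})_{\mathbf x,\mathbf y}$. If the formula is unsatisfiable, then $F(0)=0$. If it is satisfiable, then

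$$F(0)\ge\zeta:=e^{-an}/m!,$$

because a successful path has unit jump rates and all exit rates are at most $an$.

**Extrapolation.** For $\alpha\ge0$, the matrices $e^{t\mathbf Q_\alpha}$ are stochastic. Also $\|\partial_\alpha\mathbf Q_\alpha\|_\infty\le2an$, and $\mathbf Q_\alpha$ is affine in $\alpha$. Iterating Duhamel's formula gives $|F^{(j)}(\alpha)|\le(2an)^j$.

Set $d=3m$, and take the nodes $\alpha_j=1+j/d$ for $0\le j\le d$. The models at these nodes are of the form in the theorem. Let $\ell_j$ be the Lagrange basis polynomials. For large $n$, the interpolation remainder formula gives

$$\Big|F(0)-\sum_j\ell_j(0)F(\alpha_j)\Big|\le\frac{(4an)^{d+1}}{(d+1)!}\le(C/n)^{3m}<\frac\zeta4.$$

The last step uses $\zeta\ge e^{-an}(C_4n^2)^{-m}$. Moreover,

$$\sum_j|\ell_j(0)|\le\sum_j\frac{(2d)^d}{j!\,(d-j)!}\le(4e)^d.$$

Approximate each $F(\alpha_j)\le1$ with relative error $\epsilon=\zeta(4e)^{-d}/4$. The resulting estimate of $F(0)$ has absolute error less than $\zeta/2$, and so decides satisfiability.

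Here $L=\Theta(n^2\log n)$, so

$$\sqrt L/(\log L)^{3/2}=\Theta(n/\log n)=\Theta(N).$$

The reduction makes polynomially many calls. An algorithm with the stated running time would therefore decide satisfiability in time $2^{o(N)}$, contradicting ETH. ∎

### 4.6 Model-Specific Improvements: Reversible Models

We use two published results.

**(i) Tensorization of entropy** ([3, Theorem 1.7], extending [4]). Let $\eta$ be a spin system on a graph of bounded degree. Suppose that, under every conditioning of a set of spins, the feasible single-spin probabilities are bounded below by a positive constant. Suppose also that, under every such conditioning, the largest eigenvalue of the influence matrix is bounded above by a constant. This matrix has entries $\eta(X_{j'}=v\mid X_j=u)-\eta(X_{j'}=v)$ for $j\ne j'$, and zero entries for $j=j'$. Then

$$\operatorname{Ent}_\eta f\le C\sum_j\mathbb E_\eta\operatorname{Ent}_jf\qquad(f\ge0),$$

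where $\operatorname{Ent}_j$ is the entropy under the conditional law of spin $j$ given the others. The constant depends only on the degree and the two bounds.

**(ii) Uniform convergence** ([5, Section 3]). Suppose a reversible continuous-time chain with stationary law $\eta$ and Dirichlet form $\mathcal E$ satisfies $\alpha\operatorname{Ent}_\eta f^2\le\mathcal E(f,f)$ for all $f$. Then, for $u>0$,

$$\max_{\mathbf x,\mathbf y}\Big|\frac{p_T(\mathbf y\mid\mathbf x)}{\eta(\mathbf y)}-1\Big|\le e^{2-u}\qquad\text{whenever}\quad T\ge\frac{\log_+\log(1/\eta_{\min})+u}{2\alpha}.$$

*Proof of Corollary 1.* Let $\eta$ be the stationary law. By detailed balance, changing site $i$ multiplies $\eta$ by a factor in $[g/G,G/g]$ that depends only on the new base and the states in $\mathcal C_i$. Thus $\eta_{\min}\ge(g/(aG))^n$.

Group the sites into cells as in Section 4.3, without padding. The conditional law of a cell given the others depends only on the adjacent cells, and gives each state probability at least $q=(g/(aG))^k$. By the Hammersley–Clifford theorem, $\eta$ is a spin system on the path of cells. The convention of symmetric interactions in [3] is met by giving odd and even cells disjoint sets of feasible spins.

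After conditioning on any set of cells, $\eta$ is a Markov chain along the path in either direction. Its transition probabilities into an unconditioned cell are at least $q$. Changing the state of one cell therefore changes the law of a cell at distance $\ell$ by at most $(1-q)^\ell$ in total variation. The absolute row sums of the influence matrix are at most $4/q$, so (i) applies.

Within a cell, $\operatorname{Ent}_jf^2\le C\operatorname{Var}_jf$, because all states have probability at least $q$. Any two states of the cell are joined by at most $k$ substitutions, each of rate at least $g$. So this variance is at most a constant times the conditional Dirichlet form of the substitutions in that cell. Summing over cells gives $\operatorname{Ent}_\eta f^2\le C\mathcal E(f,f)$.

By (ii), there is an integer $T_0=O(L)$ such that $p_T(\mathbf y\mid\mathbf x)$ is within relative error $\epsilon/8$ of $\eta(\mathbf y)$ for every $T\ge T_0$. Apply Theorem 1 at time $\min\{T,T_0\}$ with tolerance $\epsilon/4$. The total relative error is at most $\epsilon$, and (5) is $e^{O(L)}$.

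Finally, if each $\gamma_i$ is reversible with respect to a law $\eta_i$, the CpG model satisfies detailed balance with respect to

$$\eta(\mathbf x)\propto\lambda^{-\#\{i:\ x_ix_{i+1}=\mathrm{CG}\}}\prod_i\eta_i(x_i).$$

This proves the last assertion. ∎

## 5. Conclusion

For neighbor contexts, neither the number of observed mutations nor their clustering obstructs efficient approximation of the likelihood. For long-range contexts, linearly many importance samples suffice at bounded $T$, and the remaining cost lies in summing over their recombinations.

These results are asymptotic. The constants grow quickly with $k$ and $\theta$, and we have not tested the algorithms numerically. Theorem 3 uses very small $\epsilon$, so it does not exclude time $O(n)$ at fixed accuracy. We also leave open whether non-reversible models with neighbor contexts admit polynomial-time approximation when $T\gg\log n$.

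## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* The argument follows the single-site estimates in [14, Appendix A]. Let $p_i^\ell$ be the ISM probability that site $i$, started at $x_i$, makes exactly $\ell$ jumps and ends at $y_i$. With $d_i=\mathbb 1\{i\in\mathcal S\}$,

$$M_i(z)=\sum_\ell\frac{z^\ell p_i^\ell}{p_i^{d_i}}.$$

Integrating the path density over the jump times gives

$$p_i^\ell\le\frac{(\Gamma T)^\ell}{\ell!},\qquad p_i^{d_i}\ge(\gamma_{\min}T)^{d_i}e^{-\Gamma T}.$$

For $i\in\mathcal S$, the sum starts at $\ell=1$, and

$$M_i(z)\le\frac{z\Gamma Te^{z\Gamma T}}{\gamma_{\min}Te^{-\Gamma T}}\le M(z).$$

For $i\notin\mathcal S$, we have $M_i(z)\le e^{(1+z)\Gamma T}\le M(z)$. In this case $p_i^1=0$, so also

$$M_i(z)\le1+e^{\Gamma T}\sum_{\ell\ge2}\frac{(z\Gamma T)^\ell}{\ell!}\le1+(z\Gamma T)^2e^{2z\Gamma T}.$$

This proves both bounds. ∎

*Proof of Lemma 2.* Both exit rates in the definition of $w_i$ lie in $[0,\theta\Gamma]$. Hence

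$$|\log w_i|\le m_i\log\theta+\theta\Gamma T.$$

Only the factors indexed by $U\cup\partial U$ can differ between $\mathcal P$ and $\mathcal P'$, and there are at most $\Delta|U|$ of them. The two paths have the same jump counts on $\partial U$, and $m_U(\mathcal P')\le|U|$. Therefore

$$\log\frac{w(\mathcal P)}{w(\mathcal P')}\le\big(m_U(\mathcal P)+|U|+2m_{\partial U}(\mathcal P)\big)\log\theta+2\theta\Gamma T\Delta|U|,$$

which is the claim. ∎
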